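# THE CRITICAL ORDER OF RESIDUAL CONTROL FOR INEXACT NEWTON METHODS ON RESTRICTED DOMAINS: HOLOMORPHIC EQUATIONS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the residual control of the inexact Newton method can be relaxed when only the restricted convergence domain is known. The operator is assumed to be holomorphic on a ball $U(x_0,1/L_0)$ of a complex Hilbert space and center-Lipschitz there with constant $L_0$. No Lipschitz constant is used. Let $\alpha$ be the length of the first exact Newton step. We prove that the criterion $2L_0\alpha\le1$ guarantees convergence under some positive multiple of a nondecreasing control $\chi$ if and only if $\chi(s)=O(s^{4/3}\log^{2/3}(1/s))$ as $s\to0$. In this setting the quadratic control of Argyros and George can therefore be lowered to order $4/3$, and to no smaller order. For orders $1\le p<4/3$ we find the largest tolerance near the critical case, up to constant factors. The lower bounds come from polynomial systems in two unknowns on which the method cycles.

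2020 *Mathematics Subject Classification*: 65J15, 65H10, 46G20.

*Key words and phrases*: inexact Newton method, semilocal convergence, center-Lipschitz condition, restricted convergence domain, residual control.

## 1. Introduction

Let $X,Y$ be Banach spaces and let $F:D\subseteq X\to Y$ be Fréchet differentiable. A solution of

$$F(x)=0 \tag{1.1}$$

is often computed by the inexact Newton method [2]

$$x_{n+1}=x_n+s_n,\qquad F'(x_n)s_n=-F(x_n)+r_n. \tag{1.2}$$

Larger residuals $r_n$ make the linear problems cheaper, so one wants to know how large they may be. Assume that $F'(x_0)$ is invertible and put $\alpha:=\|F'(x_0)^{-1}F(x_0)\|$. A residual control of order $p$ is a condition

$$\|F'(x_0)^{-1}r_n\|\le\eta\|F'(x_0)^{-1}F(x_n)\|^p\quad\text{for each } n=0,1,2,\dots. \tag{1.3}$$

Semilocal results for (1.2) under Lipschitz-type conditions were given by Guo [5], Shen and Li [9], Ferreira and Svaiter [3], and Xu, Xiao and Liu [11]. For example, if $F'(x_0)^{-1}F'$ has Lipschitz constant $L$ and $p=1$, then [3] allows

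$$\eta\le\frac{1-\sqrt{2L\alpha}}{1+\sqrt{2L\alpha}}. \tag{1.4}$$

Our starting point is the work of Argyros and George [1] on $p=2$. We describe it for constant Lipschitz functions. The center-Lipschitz condition

$$\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\| \tag{1.5}$$

singles out the open ball $U(x_0,1/L_0)$, the *restricted domain*. They replace $L$ by a Lipschitz constant $L_1\ge L_0$ valid on this ball. The hypotheses of their Theorem 2.4 imply

$$\big(2(1+\sqrt\eta)^2L_1+4\eta\big)\alpha\le1. \tag{1.6}$$

The furthest this idea could lead is the criterion

$$2L_0\alpha\le1, \tag{1.7}$$

which contains neither $L_1$ nor $\eta$. Indeed, (1.7) is the condition for existence of a solution under (1.5) (see [10]), and for $\alpha>1/2$ the function $z-\alpha-z^2/2$ has no zero in the closed unit disc. In general Banach spaces, convergence of the exact method under (1.5) alone was proved in [6] under a considerably more restrictive criterion.

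We ask which residual controls are compatible with (1.7). We answer this when **$X$ is a complex Hilbert space, and $F$ is holomorphic and satisfies (1.5) on all of $U(x_0,1/L_0)$**. The results for this class are as follows.

(a) For $p\ge4/3$, criterion (1.7) guarantees convergence whenever $\eta L_0^{1-p}$ is below a positive constant depending only on $p$. For $1\le p<4/3$ it does so for no $\eta>0$.

(b) The borderline control is $s^{4/3}\log^{2/3}(1/s)$, up to a constant factor.

(c) If $1\le p<4/3$ and $0<g\le1/16$, then the largest value of $\eta L_0^{1-p}$ for which $2L_0\alpha\le1-g$ guarantees convergence has exact order $g^{1-3p/4}\log^{p/2}(1/g)$.

The counterexamples are polynomial maps of $\mathbb C^2$, so the negative statements also hold for every larger class described by $L_0$ and $\alpha$. We do not know whether the positive statements extend to complex Banach spaces, and we do not compute the small constants in them.

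The exponent arises as follows. At distance $d$ from the boundary of the restricted domain, a radial residual of order $d^2$ can push the iterate out. A transversal component can make $\|F(x_n)\|$ as large as $d^{3/2}\log^{-1/2}(1/d)$ at that moment. Most of the work goes into showing that nothing worse can happen.

Section 2 proves convergence, and Section 3 constructs the counterexamples. Statements (a)–(c) are derived in Section 4.

## 2. Semilocal convergence

We begin with a normalization and some auxiliary functions. Replacing $F$ by $x\mapsto L_0F'(x_0)^{-1}F(x_0+x/L_0)$, we may take $x_0=0$, $F'(0)=I$ and $L_0=1$. This turns $\alpha$ into $L_0\alpha$, and $\eta$ in (1.3) into $\eta L_0^{1-p}$.

For $0\le g\le1$, let $\mathcal F_g$ be the class of holomorphic operators on the open unit ball $B$ of a complex Hilbert space that have the form

$$F(x)=x-a-G(x),\qquad G(0)=0,\quad \|G'(x)\|\le\|x\|,\quad 2\|a\|\le1-g. \tag{2.1}$$

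Integration, the Banach lemma and Cauchy's estimate give

$$\|G(x)\|\le\tfrac12\|x\|^2,\qquad \|F(x)\|,\ \|F'(x)\|\le2,\qquad \|F'(x)^{-1}\|,\ \|F''(x)\|\le\frac1{1-\|x\|}. \tag{2.2}$$

We extend $F$ to $\bar B$ by continuity. The open unit disc is denoted by $\mathbb D$. For $s>0$ define

$$\ell(s):=\log(8+1/s),\qquad \psi(s):=s^{1/3}\ell(s)^{2/3},\qquad \vartheta(s):=s^{1/4}\ell(s)^{1/2},$$

and put $\psi(0)=\vartheta(0)=0$. Since $\ell>2$ and $-1<s\ell'(s)<0$, the functions $s\ell(s)$, $\psi$ and $\vartheta$ are increasing. Also,

$$\ell(s^2)\le2\ell(s),\qquad \psi(Ks)\le K^{1/3}\psi(s)\quad (K\ge1). \tag{2.3}$$

**THEOREM 2.1.** *There is an absolute constant $\eta_*>0$ with the following property. Let $F\in\mathcal F_g$ and $x_0=0$, and suppose that*

$$\|r_n\|\le\eta_*\big(\psi(\|F(x_n)\|)+\vartheta(g)\big)\|F(x_n)\|\quad\text{for each } n=0,1,2,\dots. \tag{2.4}$$

*Then the sequence (1.2) is well defined, remains in $B$ and converges to a zero $x^*\in\bar B$ of $F$. Moreover, $\|x_n-x^*\|\le3\cdot2^{-n}$.*

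The proof needs several preparatory results. We first locate $x^*$ by using norms that move with the iterate, a device familiar from the theory of self-concordant functions [8]. The estimate behind it is a form of the classical Schwarz–Pick inequality for operator-valued functions (cf. [7]).

Put $R(x):=F'(x)^{-1}$ and $H(x):=2R(x)-I$. For $\|x\|\le t<1$ define the norms

$$N_x(y):=\big(\operatorname{Re}\langle H(x)y,y\rangle\big)^{1/2},\qquad |y|_{x,t}:=\sqrt{\frac{1-t}{1+t}}\,N_x(y).$$

If $s=R(x)y$, then $N_x(y)^2=\|s\|^2-\|G'(x)s\|^2$ and $\|y\|\ge\|s\|-\|G'(x)s\|$. Hence

$$(1-t)\|R(x)y\|\le|y|_{x,t}\le\|y\|. \tag{2.5}$$

**LEMMA 2.2.** *Let $F\in\mathcal F_0$, $\|x\|\le t$, $\|x'-x\|\le t'-t$ and $t'<1$. For $y\in X$ put $y':=(F'(x)-F'(x'))R(x)y$. Then*

$$|y|_{x',t'}\le|y|_{x,t},\qquad \max\Big\{|y'|_{x',t'},\ \sqrt{1-t'^2}\,\|y'\|\Big\}\le\frac{t'-t}{1-t}\,|y|_{x,t}.$$

*Proof.* A complex line through $x$ and $x'$ meets $B$ in a disc of radius $\varrho\le1$. The Poincaré density of this disc at a point $u$ is $\varrho/(1-\|u\|^2)$. So the Poincaré distance from $x$ to $x'$ is at most $\int_t^{t'}(1-s^2)^{-1}ds$. Thus there is a holomorphic $j:\mathbb D\to B$ with $j(0)=x$ and $j(\zeta)=x'$, where $|\zeta|\le(t'-t)/(1-tt')$. Harnack's inequality for $\operatorname{Re}\langle H(j(\cdot))y,y\rangle$ gives the first assertion.

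Let $K:=H\circ j$ and $W:=(K+K^*)/2\ge0$. By dilating and passing to the limit, we may assume that $K$ is holomorphic near $\bar{\mathbb D}$. Then

$$K(\zeta)-K(0)=\int_{|\xi|=1}\frac{2\zeta}{\xi-\zeta}\,W(\xi)\,\frac{|d\xi|}{2\pi}.$$

The Cauchy–Schwarz inequality and Poisson's formula yield

$$|\langle(H(x')-H(x))y,y'\rangle|\le\frac{2|\zeta|}{\sqrt{1-|\zeta|^2}}N_x(y)N_{x'}(y')\le2S\,N_x(y)N_{x'}(y'),$$

where $S:=(t'-t)/\sqrt{(1-t^2)(1-t'^2)}$. Since $(H(x')-H(x))y=2R(x')y'$, taking real parts gives

$$N_{x'}(y')^2+\|y'\|^2\le2S\,N_x(y)N_{x'}(y').$$

The left side is at least $2N_{x'}(y')\|y'\|$. By (2.5) it is also at least $2N_{x'}(y')^2/(1+t')$. Therefore $\|y'\|\le SN_x(y)$ and $N_{x'}(y')\le(1+t')SN_x(y)$, which is the second assertion. ∎

**PROPOSITION 2.3.** *Let $F\in\mathcal F_0$, $\eta\ge0$ and $(2+3\eta)\|a\|\le1$. Suppose that $x_0=0$ and $\|r_n\|\le\eta\|F(x_n)\|^2$ for each $n$. Define*

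$$t_0=0,\qquad t_{n+1}=t_n+\frac{1-t_n}{2+2\eta(1-t_n)}.$$

*Then (1.2) is well defined, $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$, and $\{x_n\}$ converges to a zero of $F$ in $\bar B$.*

*Proof.* Put $u_n:=1-t_n$ and $f_n:=u_n^2/(2+3\eta u_n)$. We show by induction that

$$\|x_n\|\le t_n,\qquad |F(x_n)|_{x_n,t_n}\le f_n,\qquad \sqrt{u_n}\,\|F(x_n)\|\le f_n.$$

This holds for $n=0$. Assume it for $n$, and write $E:=\eta u_n$ and $\Delta:=u_n/(2+2E)$. Then

$$\|r_n\|\le\frac{Eu_n^2}{(2+3E)^2}\le E\Delta^2,\qquad |r_n-F(x_n)|_{x_n,t_n}\le\frac{(2+4E)u_n^2}{(2+3E)^2}\le u_n\Delta.$$

By (2.5), $\|s_n\|\le\Delta$. Next,

$$F(x_{n+1})=r_n+\int_0^1\big(F'(x_n+\tau s_n)-F'(x_n)\big)s_n\,d\tau.$$

Apply the second assertion of Lemma 2.2 with $t'=t_n+\tau\Delta$, and then the first to pass to $(x_{n+1},t_{n+1})$. The integrand is at most $\tau\Delta^2$ in each of the norms $|\cdot|_{x_{n+1},t_{n+1}}$ and $\sqrt{u_{n+1}}\|\cdot\|$. Since $u_{n+1}=(1+2E)\Delta$, both norms of $F(x_{n+1})$ are at most

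$$(E+\tfrac12)\Delta^2=\frac{u_{n+1}^2}{2+4E}\le f_{n+1}.$$

The induction is complete. Finally, $t_n\to1$ and $\|F(x_n)\|\le u_n^{3/2}/2\to0$. ∎

From now on let $F\in\mathcal F_g$. By the case $\eta=0$, the exact Newton iterates $\bar x_n$ converge to a zero $x^*$, with $\|\bar x_n\|\le1-2^{-n}$ and $\|\bar x_n-x^*\|\le2^{-n}$. Set

$$\rho:=\|x^*\|,\qquad \delta:=1-\rho.$$

From $\rho\le\|a\|+\rho^2/2$ we get

$$g\le\delta^2. \tag{2.6}$$

Zeros far from the boundary are handled by a routine perturbation argument.

**LEMMA 2.4.** *For each $\delta_0\in(0,1)$ there is $\kappa_0>0$, depending only on $\delta_0$, such that the conclusions of Theorem 2.1 hold whenever $\delta\ge\delta_0$ and $\|r_n\|\le\kappa_0\|F(x_n)\|$ for each $n$.*

*Proof.* Let $c:=\delta_0/2$ and $\kappa_0\le c/8$. If $E:=\|x_n-x^*\|\le c^2/2$, then (2.2) gives

$$\|x_{n+1}-x^*\|\le\frac1c\Big(\frac{E^2}{2c}+2\kappa_0E\Big)\le\frac E2.$$

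Choose $N$ with $2^{-N}\le c^2/4$ and put $\tau:=2^{-N-1}$. On $\|x\|\le1-\tau$ the map $x\mapsto x-R(x)F(x)$ has Lipschitz constant at most $2\tau^{-3}$. So, as long as $n<N$ and $\|x_n-\bar x_n\|\le\tau$,

$$\|x_{n+1}-\bar x_{n+1}\|\le2\tau^{-3}\|x_n-\bar x_n\|+2\kappa_0/\tau.$$

For small $\kappa_0$ it follows that $\|x_n-\bar x_n\|\le\tau$, and hence $\|x_n-x^*\|\le2\cdot2^{-n}$, for all $n\le N$. From step $N$ on, the error is at least halved at each step. ∎

We turn to zeros near the boundary. In the next three lemmas, $\delta$ is assumed to be below a sufficiently small absolute constant. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. Define

$$v:=x^*/\rho,\qquad b:=\sqrt{\delta/\ell(\delta)}\quad(b:=0\text{ if }\delta=0),$$

$$\Gamma:=\{z\in\mathbb D:\ |1-z|+\delta\le200(1-|z|)\}.$$

The set $\Gamma$ is convex and contains $[0,\rho)$. By (2.1), we can write $\langle G'(zv)v,v\rangle=zA(z)$ with $A$ holomorphic in $\mathbb D$ and $|A|\le1$. The next lemma is the source of the logarithm in Theorem 2.1.

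**LEMMA 2.5.** *There is a real number $\beta$ with $|\beta|\le\frac32\delta$ such that*

$$|1-A(z)-i\beta|\le Cb^2\quad\text{for each } z\in\Gamma.$$

*Proof.* The equation $F(\rho v)=0$ gives

$$\langle a,v\rangle=\frac{1-\delta^2}2+J,\qquad J:=\int_0^\rho z(1-A(z))\,dz.$$

Since $\operatorname{Re}(1-A)\ge0$ and $\|a\|\le1/2$, we obtain

$$0\le\operatorname{Re}J\le\delta^2/2,\qquad |\operatorname{Im}J|\le\delta/\sqrt2. \tag{2.7}$$

By the Herglotz theorem, there are a real $\beta$ and a positive measure $\nu$ on the unit circle with

$$1-A(z)=i\beta+\int\frac{\xi+z}{\xi-z}\,d\nu(\xi).$$

If $\delta=0$, then (2.7) forces $\nu=0$ and $\beta=0$. Let $\delta>0$ and put $m=m(\xi):=\delta+|\xi-1|$. Substituting $z=1-s$, we get

$$\int_0^\rho z\,\frac{1-z^2}{|\xi-z|^2}\,dz\ge\int_\delta^{1/2}\frac{s\,ds}{2(s+m)^2}\ge\frac{\ell(m)}C.$$

For the last step, integrate over $[m,1/2]$ if $m\le1/4$, and over $[1/4,1/2]$ otherwise. Hence $\int\ell(m)\,d\nu\le C\delta^2$ by (2.7). As $m\ell(m)\ge\delta\ell(\delta)$, this implies

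$$\int\frac{d\nu}m\le\frac{C\delta^2}{\delta\ell(\delta)}=Cb^2.$$

For $z\in\Gamma$ we have $m\le|\xi-z|+|1-z|+\delta\le201|\xi-z|$, and the estimate for $1-A-i\beta$ follows.

Inserting that estimate in (2.7) gives $|\beta|\rho^2\le(\sqrt2+C/\ell(\delta))\delta$. Thus $|\beta|\le\frac32\delta$ for small $\delta$. ∎

We shall compare (1.2) with Newton's method for the scalar function $e\mapsto\lambda e+e^2/2$, where $\lambda:=\delta+i\beta$. Its iteration map is

$$\Phi(e):=\frac{e^2}{2(\lambda+e)}.$$

Put

$$\tau_n:=2^{-n},\qquad d_n:=\max\{\delta,\tau_n\},\qquad \hat e_n:=\lambda\coth(2^n\lambda)-\lambda,$$

with $\hat e_n:=\tau_n$ if $\delta=0$. Then $\hat e_{n+1}=\Phi(\hat e_n)$. This is the classical closed form of Newton's iterates for a quadratic (cf. [4]), here with a complex parameter.

**LEMMA 2.6.** *We have $|\hat e_0-\rho|\le C\delta$ and, for each $n$,*

$$|\hat e_n|\le2\tau_n,\qquad \operatorname{Re}(\lambda+\hat e_n)\ge d_n/13,\qquad 1-|\rho-\hat e_n|\ge d_n/26.$$

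*Proof.* The case $\delta=0$ is clear. Let $\delta>0$ and $T:=2^{n+1}$. Since $|\lambda|\le2\delta$,

$$|\hat e_n|=\frac{2|\lambda|}{|\exp(T\lambda)-1|}\le\frac{4\delta}{T\delta}=2\tau_n.$$

Next,

$$\operatorname{Re}(\lambda+\hat e_n)=\frac{\delta\sinh T\delta+\beta\sin T\beta}{\cosh T\delta-\cos T\beta}.$$

The inequality $y\sin y\ge-y^2/\pi$ gives $\beta\sin T\beta\ge-\frac34\delta\sinh T\delta$. Also $1-\cos T\beta\le\frac94(\cosh T\delta-1)$. So the quotient is at least $\frac1{13}\delta\coth(2^n\delta)\ge d_n/13$.

For $n\ge7$ we have $d_n\le1/128$, and hence

$$1-|\rho-\hat e_n|^2=2\operatorname{Re}(\delta+\hat e_n)-|\delta+\hat e_n|^2\ge\tfrac2{13}d_n-9d_n^2\ge\tfrac1{13}d_n.$$

For $n\le6$ we have $\hat e_n=\tau_n+O(\delta)$, which gives the remaining assertions. ∎

Decompose $X=\mathbb Cv\oplus v^\perp$. The subscripts $1,2$ on $F$, and on the vector $Q$ below, denote components in this decomposition. Let $M_{ij}(x)$ be the corresponding blocks of $F'(x)$.

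**LEMMA 2.7.** *Fix $n$ and write $\tau=\tau_n$, $d=d_n$. Let $x=zv+w$ with $w\perp v$, and put $e:=\rho-z$. Suppose that $|e-\hat e_n|\le\tau/100$ and $\|w\|\le\tau/100$. Then $x\in B$, $|e|\le3\tau$, $|\lambda+e|\ge d/20$, and*

$$|F_1(zv)+\lambda e+e^2/2|\le C(b^2+\delta d)\tau,\qquad \|F_2(zv)\|\le Cb\tau, \tag{2.8}$$

$$|M_{11}(x)-(\lambda+e)|\le C(b^2+\delta d+\sqrt d\,\|w\|), \tag{2.9}$$

$$\|M_{12}(x)\|+\|M_{21}(x)\|\le C(b+\|w\|),\qquad \|I-M_{22}(x)\|\le\tfrac34+C\|w\|/\sqrt d. \tag{2.10}$$

*Moreover, $Q:=F'(x)w-F(x)+F(zv)$ satisfies*

$$|Q_1|\le C\|w\|^2,\qquad \|Q_2\|\le C\|w\|^2/\sqrt d. \tag{2.11}$$

*Proof.* Lemma 2.6 gives the bounds on $e$ and $\lambda+e$. It also gives $1-|z|\ge d/40$ and $|1-z|+\delta\le5d$. Thus $x\in B$ and $z\in\Gamma$.

We first treat $w=0$. For $s$ on the segment $[z,\rho)\subset\Gamma$, and for $s=z$, Lemma 2.5 yields

$$M_{11}(sv)=1-sA(s)=\lambda+(\rho-s)+O(b^2+\delta d).$$

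Since $G'(sv)$ and its adjoint have norm at most $|s|$,

$$\|M_{12}(sv)\|^2,\ \|M_{21}(sv)\|^2\le1-|A(s)|^2\le2\operatorname{Re}(1-A(s))\le Cb^2.$$

Integrating along the segment and using $F(\rho v)=0$ proves (2.8).

To estimate $M_{22}$, put $\varrho:=\sqrt{1-|z|^2}\ge\sqrt{d/40}$. Lemma 2.5 gives

$$\|G(zv)\|\ge\Big|\int_0^zsA(s)\,ds\Big|\ge\frac{|z|^2}2-Cb^2.$$

For a unit vector $u\perp v$, the function $\zeta\mapsto G(zv+\zeta u)$ is bounded by $1/2$ on $|\zeta|<\varrho$. By Parseval's identity, $\|G(zv)\|^2+\varrho^2\|G'(zv)u\|^2\le1/4$. Therefore

$$\|G'(zv)u\|^2\le\frac{1+|z|^2}4+\frac{Cb^2}d\le\frac9{16},$$

because $b^2/d\le1/\ell(\delta)$ is small (and $b=0$ if $\delta=0$). This proves (2.9) and (2.10) for $w=0$.

Now regard the blocks as holomorphic functions of $w$ on $\|w\|<\varrho$, with $z$ fixed. The function $M_{11}$ has positive real part. So on $\|w\|\le\varrho/2$ we have $|M_{11}|\le3|M_{11}(zv)|\le Cd$. Since $G'$ is a contraction, on the same set

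$$\|M_{12}\|^2,\ \|M_{21}\|^2\le1-|1-M_{11}|^2\le Cd,\qquad \|M_{22}\|\le2.$$

Cauchy's estimate now gives, on $\|w\|\le\varrho/4$,

$$\|D_wM_{11}\|\le C\sqrt d,\qquad \|D_wM_{12}\|+\|D_wM_{21}\|\le C,\qquad \|D_wM_{22}\|\le C/\sqrt d.$$

As $\tau/100\le\varrho/4$, we obtain (2.9) and (2.10). Finally, (2.11) follows from $Q=\int_0^1(F'(x)-F'(zv+sw))w\,ds$. ∎

*Proof of Theorem 2.1.* Let $\varepsilon\in(0,1/200]$ be a small absolute constant, to be fixed below. No constant $C$ will depend on $\varepsilon$. Choose $\delta_0\le\varepsilon^2$ so that $\ell(\delta_0)\ge\varepsilon^{-4}$ and Lemmas 2.5–2.7 apply for $\delta<\delta_0$. With $\kappa_0$ from Lemma 2.4, put

$$\eta_*:=\min\Big\{\varepsilon^3,\ \frac{\kappa_0}{\psi(2)+\vartheta(1)}\Big\}.$$

That lemma settles the case $\delta\ge\delta_0$. Assume $\delta<\delta_0$, so that $b\le\varepsilon^2\sqrt\delta$. Define

$$\sigma_n:=\varepsilon d_n+b/\varepsilon,\qquad \gamma_n:=\sqrt{d_n}+\sqrt{\delta/d_n}\le2.$$

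Then $\sigma_n\le\varepsilon(d_n+\sqrt\delta)$, and

$$b\le\varepsilon\sigma_n,\qquad \sigma_n\le2\varepsilon\sqrt{d_n},\qquad \sigma_n^2\le2\varepsilon^2\gamma_nd_n,\qquad \delta\le\varepsilon\gamma_n. \tag{2.12}$$

Write $x_n=(\rho-e_n)v+w_n$ with $w_n\perp v$, and set

$$\theta_n:=\frac{|e_n-\hat e_n|}{\tau_n},\qquad \omega_n:=\frac{\|w_n\|}{\sigma_n\tau_n}.$$

We prove by induction that

$$\theta_n\le1/100,\qquad \omega_n\le1. \tag{2.13}$$

These inequalities imply the hypotheses of Lemma 2.7. They give $x_n\in B$ and $\|x_n-x^*\|\le3\tau_n$, and so prove the theorem. Initially $\theta_0\le C\delta\le C\varepsilon$ and $\omega_0=0$. Assume (2.13) up to the index $n$, which we omit where no confusion can arise.

*Step 1: the residual.* By (2.8) and $\|F'\|\le2$,

$$\|F(x)\|\le C(d+b)\tau+2\sigma\tau\le C\varepsilon^{-1}\min\{\sigma,\,d+b\}\,\tau. \tag{2.14}$$

We claim that

$$(d+b)\big[\psi((d+b)d)+\vartheta(g)\big]\le C\gamma d. \tag{2.15}$$

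If $b\le d$, the term containing $\psi$ is at most $Cd\,\psi(d^2)\le Cd^{3/2}$. If $b>d$, then $\ell(bd)\le\ell(\delta^2)\le2\ell(\delta)$, and this term is at most

$$Cb^{4/3}d^{1/3}\ell(\delta)^{2/3}=Cd\,(\delta/d)^{2/3}\le C\gamma d.$$

The term containing $\vartheta$ vanishes if $\delta=0$, by (2.6). Otherwise $\vartheta(g)\le\sqrt{2\delta\ell(\delta)}$, so this term is at most $\sqrt2\,\big(d\sqrt{\delta\ell(\delta)}+\delta\big)$. That is at most $C\gamma d$, since $\gamma\ge2\delta^{1/4}$ and $\gamma\ge\delta/d$. This proves (2.15).

Combine (2.3), (2.4), (2.14) and (2.15), using $\tau\le d$ and $\eta_*\le\varepsilon^3$. We obtain

$$\|r_n\|\le C\varepsilon\sigma\tau\qquad\text{and}\qquad \|r_n\|\le C\eta_*\varepsilon^{-4/3}\gamma d\tau\le C\varepsilon\gamma d\tau. \tag{2.16}$$

*Step 2: one iteration.* With $z:=\rho-e_n$ and $\Delta:=e_n-e_{n+1}$, equation (1.2) reads

$$F'(x)(\Delta v+w_{n+1})=-F(zv)+Q+r_n. \tag{2.17}$$

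Since $\|w\|/\sqrt d\le2\varepsilon$, (2.10) gives $\|M_{22}^{-1}\|\le5$ for small $\varepsilon$. By (2.8), (2.10)–(2.12) and (2.16), the second component of (2.17) yields

$$\|w_{n+1}\|\le C(b+\|w\|)|\Delta|+C\varepsilon\sigma\tau. \tag{2.18}$$

As $b+\|w\|\le2\sigma$, it follows that

$$|M_{12}w_{n+1}|\le C\sigma^2(|\Delta|+\tau)\le C\varepsilon\gamma d(|\Delta|+\tau).$$

By (2.12) we also have $b^2+\delta d+\sqrt d\,\|w\|\le C\varepsilon\gamma d$ and $|Q_1|\le C\varepsilon\gamma d\tau$. The first component of (2.17) therefore gives

$$\big|(\lambda+e)\Delta-(\lambda e+e^2/2)\big|\le C\varepsilon\gamma d(|\Delta|+\tau).$$

Here $|\lambda+e|\ge d/20$ and $|\lambda e+e^2/2|\le Cd\tau$. For small $\varepsilon$ we deduce first that $|\Delta|\le C\tau$, and then that

$$|e_{n+1}-\Phi(e_n)|\le C\varepsilon\gamma_n\tau_n. \tag{2.19}$$

Insert $|\Delta|\le C\tau$ in (2.18) and use $\sigma_{n+1}\tau_{n+1}\ge\sigma_n\tau_n/4$. This gives

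$$\omega_{n+1}\le C2^{-n}\omega_n+C\varepsilon. \tag{2.20}$$

*Step 3: accumulation of errors.* We have the identity

$$\Phi(e_n)-\Phi(\hat e_n)=\tfrac12\mu_n(e_n-\hat e_n),$$

where

$$\mu_n:=1-\frac{\lambda^2}{(\lambda+e_n)(\lambda+\hat e_n)}=\frac{\lambda(e_n+\hat e_n)+e_n\hat e_n}{(\lambda+e_n)(\lambda+\hat e_n)}.$$

By (2.19) and the two expressions for $\mu_n$,

$$\theta_{n+1}\le|\mu_n|\theta_n+C\varepsilon\gamma_n,\qquad |\mu_n|\le\min\{1+C\delta^2/d_n^2,\ C\tau_n/d_n\}. \tag{2.21}$$

Inequalities (2.20) and (2.21) also hold at all earlier indices.

If nonnegative numbers satisfy $u_0\le C\varepsilon$ and $u_{k+1}\le C2^{-k}u_k+C\varepsilon$, then

$$u_k\le C\varepsilon\sum_{j\ge0}C^j2^{-j(j-1)/2}=O(\varepsilon). \tag{2.22}$$

Applied to (2.20), this gives $\omega_{n+1}=O(\varepsilon)$.

Let $N$ be the first index with $\tau_N<\delta$, where $N=\infty$ if $\delta=0$. For $k<N$ we have $d_k=2^{-k}\ge\delta$. Summing geometric series shows that $\sum_{k<N}\delta^2/d_k^2$ and $\sum_{k<N}\gamma_k$ are bounded by absolute constants. So (2.21) gives $\theta_k=O(\varepsilon)$ for $k\le\min\{N,n+1\}$. Beyond $N$ we have $|\mu_{N+k}|\le C2^{-k}$ and $\gamma_{N+k}\le2$, so (2.22) applies again.

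Hence $\theta_{n+1}$ and $\omega_{n+1}$ are $O(\varepsilon)$, uniformly in $n$. A sufficiently small choice of $\varepsilon$ gives (2.13) for $n+1$. ∎

## 3. A lower bound

We now show that (2.4) cannot be relaxed in order of magnitude. Define

$$S(d):=\frac{d^{3/2}}{30\sqrt{\ell(d)}}.$$

**THEOREM 3.1.** *Let $0<d\le1/4$. There is a polynomial map $F$ of Euclidean $\mathbb C^2$ whose restriction to $B$ belongs to $\mathcal F_{d^2}$, and a nonconstant periodic sequence (1.2) with $x_0=0$, with the following properties. Every $F'(x_n)$ is invertible. Exactly one residual in each period is nonzero, and at that step*

$$\|r_n\|\le15d^2,\qquad \|F(x_n)\|\ge S(d).$$

*Proof.* Put

$$h:=\frac{1-d^2}2,\qquad \kappa:=\frac{d^2}{\ell(d)},\qquad q(z):=\frac1{1+d-z}.$$

For $|z|<1+d$ define $G_1,G_2$ by $G_1(0)=G_2(0)=0$ and

$$G_1'(z)=z(1-\kappa q(z)),\qquad G_2'(z)=\sqrt{\kappa d}\;zq(z).$$

Consider first

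$$F(z,w):=\big(z-h-G_1(z),\ w-G_2(z)\big). \tag{3.1}$$

For $|z|\le1$ we have $\operatorname{Re}q\ge d|q|^2$, and so

$$|1-\kappa q|^2+\kappa d|q|^2\le1-\kappa(d-\kappa)|q|^2<1. \tag{3.2}$$

Hence $F\in\mathcal F_{d^2}$.

*The exact steps.* Let $z=1-y\in[0,1)$. Since $\int_0^1q=\log(1+1/d)\le\ell(d)$, the first component of $F$ satisfies

$$F_1(z)=-\frac{y^2}2+m(z),\qquad 0\le m(z)\le\frac32d^2,\qquad y\le F_1'(z)\le y+\frac{d^2}{y+d}. \tag{3.3}$$

An exact Newton step increases $z$ by $-F_1(z)/F_1'(z)$. If $y\ge4d$, then (3.3) shows that this increment lies in $[y/3,y/2]$. Starting from $x_0=0$, take exact steps until the first index $k+1$ with $y_{k+1}<4d$. Then $y_k\ge4d$ and $y_{k+1}\ge2d$.

The last of these steps gives $w_{k+1}=G_2(z_k)+G_2'(z_k)(z_{k+1}-z_k)$. On $[z_k,1]$ we have

$$G_2''=\sqrt{\kappa d}\,(1+d)q^2\ge\frac{\sqrt{\kappa d}}{(y_k+d)^2}.$$

By Taylor's formula,

$$\|F(x_{k+1})\|\ge|w_{k+1}-G_2(z_{k+1})|\ge\frac{\sqrt{\kappa d}}2\Big(\frac{y_k/3}{y_k+d}\Big)^2\ge\frac8{225}\sqrt{\kappa d}\ge S(d).$$

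*The inexact step.* With $y=y_{k+1}$, choose

$$r_{k+1}:=\big(F_1(z_{k+1})+(y+d)F_1'(z_{k+1}),\ 0\big).$$

By (3.3), its first entry is positive and at most $y^2/2+yd+\frac52d^2\le15d^2$. This step leads to $z_{k+2}=1+d$.

*Closing the cycle.* Consider the disjoint closed discs

$$|z|\le1+d/2\qquad\text{and}\qquad|z-1-d|\le d/4.$$

Keep $(G_1,G_2)$ near the first disc, and define it to be the constant $(-h,0)$ near the second. By Runge's theorem, these functions are uniform limits of polynomials on the union of the discs. The errors in the values and first derivatives at $z_0,\dots,z_{k+2}$ tend to zero. We remove them by adding Hermite interpolation polynomials of fixed degree, which also tend to zero.

This produces polynomials $\tilde G_j$ with the prescribed values and first derivatives at $z_0,\dots,z_{k+2}$, and with $\max_{|z|\le1}|\tilde G_j''-G_j''|$ as small as we wish. Since $\tilde G_j'(0)=G_j'(0)=0$, the quotients $(\tilde G_j'-G_j')/z$ are equally small on $\bar{\mathbb D}$. The strict inequality in (3.2) shows that the map (3.1) formed with $\tilde G_1,\tilde G_2$ still belongs to $\mathcal F_{d^2}$.

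For this polynomial map, the iterates $x_0,\dots,x_{k+2}$ and the estimates above are unchanged. Moreover, $F(x_{k+2})=x_{k+2}$ and $F'(x_{k+2})=I$. One more exact step gives $x_{k+3}=0=x_0$. ∎

**REMARK 3.2.** Two unknowns are needed to obtain the order $4/3$. If $X=\mathbb C$, then (2.14) improves to $|F(x_n)|\le Cd_n\tau_n$. For any $p>1$, the proof of Theorem 2.1 then works with $\gamma_n+d_n^{2p-2}$ in place of $\gamma_n$ and with constants depending on $p$. So in one variable every order $p>1$ is compatible with (1.7), for small $\eta$.

## 4. Special cases and applications

### 4.1. Special case: the critical criterion

A *control* is a nondecreasing function $\chi:[0,\infty)\to[0,\infty)$ with $\chi(0)=0$. Call it *$g$-admissible* if, for every $F\in\mathcal F_g$, every sequence (1.2) with $x_0=0$ and $\|r_n\|\le\chi(\|F(x_n)\|)$ remains in $B$ and converges to a zero of $F$. By Theorem 3.1, a $g$-admissible control satisfies

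$$\chi(S(d))<15d^2\quad\text{whenever } 0<d\le1/4 \text{ and } d^2\ge g. \tag{4.1}$$

Since the counterexamples are cycles of polynomial maps, (4.1) remains necessary if the iterates are allowed to leave $B$.

**COROLLARY 4.1.** *A control $\chi$ has a $0$-admissible positive multiple if and only if*

$$\chi(s)=O\big(s^{4/3}\log^{2/3}(1/s)\big)\quad\text{as } s\to0,$$

*where the implied constant may depend on $\chi$. In particular, for $p\ge1$, the control $\eta s^p$ is $0$-admissible for some $\eta>0$ if and only if $p\ge4/3$.*

*Proof.* If the growth condition holds, then $\chi(s)\le Ks\psi(s)$ on $[0,2]$ for some $K>0$. Since $\|F\|\le2$, Theorem 2.1 applies to $\eta_*\chi/K$.

Conversely, $S(d)\le d$ gives $\ell(S(d))\ge\ell(d)$, and hence $S(d)\psi(S(d))\ge30^{-4/3}d^2$. Every small $s>0$ has the form $S(d)$. So, by (4.1), every $0$-admissible control is at most $1400\,s\psi(s)$ for small $s$. ∎

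### 4.2. Application: controls of order below 4/3

Let $\eta_p(g)$ be the supremum of all $\eta$ for which $\eta s^p$ is $g$-admissible.

**COROLLARY 4.2.** *For each $1\le p<4/3$ there is $c_p>0$ such that, for $0<g\le1/16$,*

$$c_p\,g^{1-3p/4}\ell(g)^{p/2}\le\eta_p(g)\le1400\,g^{1-3p/4}\ell(g)^{p/2}.$$

*Proof.* The upper bound follows from (4.1) with $d=\sqrt g$, because $15\cdot30^p\le1400$ and $\ell(\sqrt g)\le\ell(g)$.

For the lower bound, put $\bar s:=g^{3/4}\ell(g)^{-1/2}$ and write $s=K\bar s$. Then

$$g^{1-3p/4}\ell(g)^{p/2}s^{p-1}=\vartheta(g)K^{p-1}.$$

By Theorem 2.1, it suffices to bound this by a multiple of $\psi(s)+\vartheta(g)$, with a factor depending only on $p$. This is clear for $K\le1$.

Let $K>1$. Since $\bar s\le\sqrt g$, we have $\ell(\bar s)\ge\ell(g)/2$, and so $\psi(\bar s)\ge\vartheta(g)/2$. Also $\ell(\bar s)\le\ell(s)+\log K\le\ell(s)(1+\log K)$. Therefore

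$$\psi(s)\ge\tfrac12\vartheta(g)K^{1/3}(1+\log K)^{-2/3}.$$

As $p-1<1/3$, the required bound follows. ∎

For $p=1$, the largest relative tolerance thus has order $g^{1/4}\log^{1/2}(1/g)$, where $g=1-2L_0\alpha$. The tolerance (1.4), which does not require holomorphy or a Hilbert norm, has order $g$ even when $L=L_0$.

### 4.3. Application: the quadratic control

We return to the original variables and take $p=2$. Let $X$ be a complex Hilbert space, and let $F$ be holomorphic and satisfy (1.5) on $U(x_0,1/L_0)$. Since $s\le\psi(s)$ on $[0,2]$, Theorem 2.1 and Proposition 2.3 show that (1.2) converges under either of the criteria

$$2L_0\alpha\le1\quad\text{and}\quad\eta\le\eta_*L_0, \tag{4.2}$$

$$(2L_0+3\eta)\alpha\le1. \tag{4.3}$$

For constants $L_0\le L_1$, Theorem 2.4 of [1] requires at least

$$(1+\sqrt\eta)\alpha\le\max_{t\ge0}\Big(t-\sigma_0t^2-\tfrac12(1+\sqrt\eta)L_1t^2\Big),$$

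where the parameter $\sigma_0$ of [1] satisfies $\sigma_0\ge\eta$. This gives (1.6), and (1.6)$\Rightarrow$(4.3).

The ratio $L_1/L_0$ is unbounded in our class. For $F(z)=z-\alpha-z^{k+1}/(k+1)$ on $\mathbb D$, the best constants are $L_0=1$ and $L_1=k$. Even when $L_1=L_0$, criterion (4.2) removes the whole loss that a small $\eta$ causes in (1.6). The bound $2L_0\alpha\le1$ cannot be weakened, and by Corollary 4.1 it persists for small tolerances exactly down to the order $4/3$.

## References

[1] I. K. Argyros and S. George, *Expanding the applicability of inexact Newton methods using restricted convergence domains*, Appl. Math. (Warsaw) 44 (2017), 123–133.

[2] R. S. Dembo, S. C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal. 19 (1982), 400–408.

[3] O. P. Ferreira and B. F. Svaiter, *A robust Kantorovich's theorem on the inexact Newton method with relative residual error tolerance*, J. Complexity 28 (2012), 346–363; arXiv:1110.3430.

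[4] W. B. Gragg and R. A. Tapia, *Optimal error bounds for the Newton–Kantorovich theorem*, SIAM J. Numer. Anal. 11 (1974), 10–13.

[5] X. Guo, *On semilocal convergence of inexact Newton methods*, J. Comput. Math. 25 (2007), 231–242.

[6] J. M. Gutiérrez and M. A. Hernández, *Newton's method under weak Kantorovich conditions*, IMA J. Numer. Anal. 20 (2000), 521–532.

[7] L. A. Harris, *Bounded symmetric homogeneous domains in infinite dimensional spaces*, in: Proceedings on Infinite Dimensional Holomorphy, Lecture Notes in Math. 364, Springer, Berlin, 1974, 13–40.

[8] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[9] W. Shen and C. Li, *Kantorovich-type convergence criterion for inexact Newton methods*, Appl. Numer. Math. 59 (2009), 1599–1611.

[10] X. H. Wang, *Convergence of Newton's method and inverse function theorem in Banach space*, Math. Comput. 68 (1999), 169–186.

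[11] X. Xu, Y. Xiao and T. Liu, *Semilocal convergence analysis for inexact Newton method under weak condition*, Abstract Appl. Anal. 2012, art. ID 982925, 13 pp.
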